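# A Short Proof of the Regret Bound for Conservative Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that replaces a trusted default strategy should never fall far behind it. Bernasconi-de-Luca, Vittori, Trovò, and Restelli showed that their Conservative Projection (CP) meta-algorithm enforces this requirement on a learner with regret $\xi\sqrt T$, at an additive cost that does not depend on $T$. We prove their theorem, for the same algorithm and with the same constants, by evaluating one inequality at two comparators. The proof needs no estimate of the projection coefficients and no second regret decomposition, and it avoids a step of the original argument that can fail. The same inequality shows that CP preserves the regret order without any assumption on the growth of the default strategy's loss.

**Keywords:** online learning · conservativeness · regret analysis

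## 1 Introduction

In Online Convex Optimization (OCO), a learner competes with the best fixed parameter in hindsight. Small regret still allows a long initial period of poor decisions, which is a problem when a reliable strategy is already in use. Bernasconi-de-Luca et al. [1] therefore require the learner's cumulative loss to stay within a factor $1+\alpha$ of that of a default parameter at every round. Their CP algorithm pulls the proposal of a standard learner towards the default and scales down the loss reported back to it. Their main result [1, Theorem 3] is that a regret bound $\xi\sqrt T$ for the learner becomes $\xi\sqrt T+\tau DG$ for CP, with an explicit constant $\tau$.

The proof in [1], the only one we know of, analyzes the regret against the default and the regret against the optimum separately. We observe that one computation serves both. Against any comparator, the cost of projecting is a weighted sum of the default's excess losses over that comparator. The learner's proposals do not appear in these excess losses, and the sum is zero when the comparator is the default. This note provides:

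- a short, self-contained proof of the conservativeness of CP and of its regret bound, valid for every horizon, with the logarithmic version as a corollary;
- a regret bound for CP that drops the assumption, made in [1], that the default's loss grows linearly;
- an example showing that an estimate used in the original proof, and not in ours, is false in general.

## 2 Background

In the bandit literature, Wu et al. [5] impose a constraint relative to a default arm uniformly in time. They track a *budget* and return to the default whenever it runs low. Yang et al. [6] develop this into a general reduction for bandits and reinforcement learning. In these works, the regret is that of a base learner plus a charge for each round spent on the default. Our inequality (6) is a fractional version of that accounting.

In the full-information literature, Even-Dar et al. [2], Koolen [3], and Sani et al. [4] study how to keep the regret against one distinguished strategy especially small. Their guarantees are additive, whereas the constraint considered here is multiplicative and has no additive slack.

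The closest work is [1]. The setting, the algorithm, the pseudo-losses, and the statements of Theorems 1 and 2 and Corollaries 1 and 2 below come from there. We also keep two of its ideas: using convexity to bound the regret against the default, and concluding that the projection eventually becomes inactive. Our contribution is to carry out that convexity step for an arbitrary comparator, which makes the second half of the original proof unnecessary, and to derive Theorem 3 from it. No result of [1] is assumed.

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter at most $D>0$. At round $t\in[T]:=\{1,\dots,T\}$, the learner plays $\theta_t\in\Theta$ and then observes a convex, $G$-Lipschitz loss $f_t:\Theta\to[\epsilon_l,\infty)$, where $G>0$ and $\epsilon_l\ge0$. This includes the differentiable losses with gradient norm at most $G$ considered in [1].

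Fix a default parameter $\tilde\theta\in\Theta$ and a level $\alpha>0$. The cumulative losses and the budget are

$$
L_n:=\sum_{t=1}^n f_t(\theta_t),\qquad \tilde L_n:=\sum_{t=1}^n f_t(\tilde\theta),\qquad Z_n:=(1+\alpha)\tilde L_n-L_n,
$$

all equal to zero for $n=0$. The regret is $R_T:=L_T-\sum_{t=1}^T f_t(\bar\theta)$, where $\bar\theta$ minimizes $\sum_{t=1}^T f_t$ over $\Theta$.

**Definition 1.** *An algorithm is* conservative *if $Z_t\ge0$ for all $t\in[T]$.*

**Definition 2.** *Let $\phi\ge0$ be nondecreasing, with $\phi(0):=0$. An algorithm $\mathcal A$* guarantees regret $\phi$ *if its outputs $z_t\in\Theta$ and the losses $g_t$ it receives satisfy*

$$
\sum_{t=1}^n g_t(z_t)\le\phi(n)+\sum_{t=1}^n g_t(u)\qquad\text{for all } 0\le n\le T,\ u\in\Theta. \tag{1}
$$

This is how the regret hypothesis is used in [1]: Equation (12) there applies it to the losses given to $\mathcal A$, and Equation (14) applies it at intermediate rounds. All our arguments concern a single run, so the losses may be chosen adaptively.

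## 4 The Conservative Projection Algorithm

We first recall why a suitable ball around the default is safe. We then describe CP and bound its regret.

### 4.1 The Conservative Ball

When $Z_{t-1}\ge0$, the *conservative ball* of round $t$ is the closed Euclidean ball $B(\tilde\theta,r_t)$ with

$$
r_t:=\min\left\{D,\ \frac{Z_{t-1}+\alpha\epsilon_l}{G}\right\}. \tag{2}
$$

This is the radius in [1, Equation (2)], because $1-(1-x)^+=\min\{1,x\}$.

**Theorem 1.** *If $Z_{t-1}\ge0$ and $\theta_t\in B(\tilde\theta,r_t)\cap\Theta$, then $Z_t\ge0$.*

*Proof.* By the Lipschitz property and (2),

$$
Z_t=Z_{t-1}+\alpha f_t(\tilde\theta)-\big[f_t(\theta_t)-f_t(\tilde\theta)\big]\ \ge\ Z_{t-1}+\alpha\epsilon_l-Gr_t\ \ge\ 0.\qquad\square
$$

### 4.2 Description of the CP Algorithm

**Algorithm 1 (CP [1]).** Given a subroutine $\mathcal A$, at each round $t$:

1. Obtain a proposal $z_t\in\Theta$ from $\mathcal A$.
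2. Play the projection $\theta_t$ of $z_t$ onto $B(\tilde\theta,r_t)$. It has the form
$$
\theta_t=\beta_t\tilde\theta+(1-\beta_t)z_t,\qquad \beta_t\in[0,1], \tag{3}
$$
where $\beta_t:=0$ if $z_t$ is already in the ball.
3. Observe $f_t$ and give $\mathcal A$ the pseudo-loss $g_t:=(1-\beta_t)f_t$.

Since $\Theta$ is convex, (3) gives $\theta_t\in\Theta$. Induction from $Z_0=0$ with Theorem 1 yields the following.

**Corollary 1.** *For every subroutine $\mathcal A$, CP is well defined and conservative.*

### 4.3 Analysis of the CP Algorithm

We now prove the main theorem of [1], without its restriction to $T>\tau$.

**Theorem 2.** *Suppose that $\mathcal A$ guarantees regret $\phi(n)=\xi\sqrt n$, and that $\tilde L_t\ge\mu t$ for some $\mu>0$ and all $t\in[T]$. Then*

$$
R_T(\mathrm{CP})\le\xi\sqrt T+\tau DG, \tag{4}
$$

*where $\sqrt\tau$ is the positive root of $p(x):=\alpha\mu(x^2-1)-\xi x-DG$, that is,*

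$$
\tau=\frac{2\alpha\mu(DG+\alpha\mu)+\xi\left(\sqrt{\xi^2+4\alpha\mu(DG+\alpha\mu)}+\xi\right)}{2\alpha^2\mu^2}. \tag{5}
$$

*Proof.* By (3) and convexity, $f_t(\theta_t)\le\beta_tf_t(\tilde\theta)+g_t(z_t)$. Summing, applying (1), and writing $g_t(u)=f_t(u)-\beta_tf_t(u)$, we get for all $0\le n\le T$ and $u\in\Theta$:

$$
L_n-\sum_{t=1}^n f_t(u)\ \le\ \phi(n)+\sum_{t=1}^n\beta_t\big[f_t(\tilde\theta)-f_t(u)\big]. \tag{6}
$$

**Take $u=\tilde\theta$.** The last sum vanishes, so $\alpha\tilde L_n\le Z_n+\phi(n)$. If $\beta_t>0$, then $r_t<\|z_t-\tilde\theta\|_2\le D$, and (2) gives $Z_{t-1}<DG$. Hence

$$
\beta_t>0\quad\Longrightarrow\quad\alpha\tilde L_{t-1}<DG+\phi(t-1). \tag{7}
$$

Such a round satisfies $\alpha\mu(t-1)<DG+\xi\sqrt t$. This says that $p(\sqrt t)<0$, so $t<\tau$.

**Take $u=\bar\theta$ and $n=T$.** The last sum in (6) has fewer than $\tau$ nonzero terms, and each is at most $DG$. This proves (4). $\square$

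For comparison, the proof in [1] obtains the case $u=\tilde\theta$ of (6) in its Equations (11)–(12). It then estimates $\beta_t$ from a closed formula, in (13)–(14). Finally, in (15)–(18), it starts a new decomposition, which splits the horizon at $\tau$, compares CP with the sequence $z_t$, linearizes the difference, and invokes

$$
\sum_{t=1}^T\big[f_t(z_t)-f_t(\bar\theta)\big]\le\xi\sqrt T. \tag{8}
$$

Our proof only asks whether $\beta_t$ is zero, and it omits the second decomposition altogether. This also closes a gap. Since $\mathcal A$ receives $g_t$ rather than $f_t$, its guarantee does not give (8), and Section 5 shows that (8) can fail.

The logarithmic bound [1, Theorem 4] follows from the estimate $\log n\le2\sqrt n/e$, which is also used there.

**Corollary 2.** *Suppose that $\mathcal A$ guarantees regret $\phi(n)=\rho\log n$ for $n\ge1$, and that $\tilde L_t\ge\mu t$ as above. Then $R_T(\mathrm{CP})\le\rho\log T+\tau DG$, where*

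$$
\tau=\frac{\alpha e^2\mu(DG+\alpha\mu)+2\rho\left(\sqrt{\alpha e^2\mu(DG+\alpha\mu)+\rho^2}+\rho\right)}{e^2\alpha^2\mu^2}.
$$

*Proof.* The subroutine also guarantees regret $\xi\sqrt n$ with $\xi=2\rho/e$, and for this $\xi$ the value (5) is the stated $\tau$. As shown above, $\beta_t>0$ then implies $t<\tau$. Apply (6) with the logarithmic $\phi$, $u=\bar\theta$, and $n=T$. $\square$

The derivations of (6) and (7) use neither $\mu$ nor the form of $\phi$. These two inequalities already show that CP preserves the regret order, whether or not the projection ever becomes inactive. It suffices to charge the cost of projecting to the default's loss instead of counting rounds.

**Theorem 3.** *If $\mathcal A$ guarantees regret $\phi$, then, with no assumption on the growth of $\tilde L_t$,*

$$
R_T(\mathrm{CP})\le\left(1+\frac1\alpha\right)\big(\phi(T)+DG\big).
$$

*Proof.* Use (6) with $u=\bar\theta$ and $n=T$. If every $\beta_t$ is zero, we are done. Otherwise, let $k\le T$ be the last round with $\beta_k>0$. The $k$-th term of the last sum is at most $DG$. Each earlier term is at most $f_t(\tilde\theta)$, because losses are nonnegative. By (7),

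$$
R_T(\mathrm{CP})\le\phi(T)+DG+\tilde L_{k-1}\le\phi(T)+DG+\frac{DG+\phi(T)}{\alpha}.\qquad\square
$$

## 5 A One-Dimensional Example

This section is not needed for the proofs above. It shows that (8) can fail even for online gradient descent.

Let $\Theta=[0,1]$, $f_t(x)=x$, and $\tilde\theta=1/2$. Then $D=G=1$, $\epsilon_l=0$, $\mu=1/2$, and $\bar\theta=0$. Set $\alpha=1/(16m)$ for a positive integer $m$. Let $\mathcal A$ be projected online gradient descent with $z_1=1$ and step sizes $1/\sqrt t$. On convex losses with gradient norm at most $G$, its regret after $n\ge1$ rounds is at most $D^2\sqrt n/2+(\sqrt n-1/2)G^2$ [7, Theorem 1]. We may therefore take $\xi=3/2$.

We claim that $z_t\ge3/4$ and $Z_{t-1}\le\alpha/2$ for all $t\le m^2$. This holds for $t=1$. Suppose it holds up to some round $t\le m^2$. For each $s\le t$ we have $r_s=Z_{s-1}<1/4$, so

$$
\theta_s=\frac12+r_s,\qquad Z_s=\frac\alpha2,\qquad 1-\beta_s=\frac{r_s}{z_s-1/2}\le2\alpha.
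$$

The gradient of $g_s$ is $1-\beta_s$. Thus $z_{t+1}\ge1-\sum_{s\le t}2\alpha/\sqrt s\ge1-4\alpha\sqrt t\ge3/4$, which completes the induction.

Now take $T=(64m)^2$. Then $T>\tau$, because $p(64m)=32m-1-1/(32m)>0$. Keeping only the first $m^2$ rounds gives

$$
\sum_{t=1}^T\big[f_t(z_t)-f_t(\bar\theta)\big]\ge\frac{3m^2}{4},\qquad R_T(\mathrm{CP})\ge\frac{m^2}{2}.
$$

Since $\xi\sqrt T=96m$, inequality (8) fails for $m>128$. The upper bounds in Theorems 2 and 3 are both $O(m^2)$ here, so both are attained up to a constant factor on this family.

## 6 Conclusions

The regret bound for CP follows from inequality (6). At the default parameter, it limits the rounds in which the projection can act. At the best parameter, it bounds what those rounds cost. This recovers the theorem of [1] with its exact constants. It also shows that linear growth of the default's loss serves only to make the extra regret independent of the horizon, and is not needed to preserve the regret order.
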